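\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\dist}{dist}
\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bW}{\mathbf W}
\newcommand{\bP}{\mathbf P}
\newcommand{\TT}{\mathcal T}
\newcommand{\OO}{\mathrm O}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
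\setlist[enumerate]{label=\textup{(\roman*)}}

\title{\bfseries A dimension-free Page curve for quantum convolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the entropy produced by a random discrete quantum convolution with many outputs. Let $m$ copies of an $n$-qudit state of prime local dimension $d$ be mixed by a uniformly random orthogonal matrix over $\Z_d$, and let $r$ outputs be kept. We show that the mean entropy gain equals an explicit single-copy minimum over subspaces of phase space, up to a relative error $O(\sqrt{m\log m}/\min\{r,m-r\})$. The implied constant does not depend on $n$, $d$, or the state, and the entropies may be conditioned on any finite-dimensional quantum memory. For a pure state, the formula expresses the output entanglement through the best trade-off between syndrome entropy and logical dimension among stabilizer codes. At $r=m/2$, the error in the general theorem is optimal up to the factor $\sqrt{\log m}$. The result follows from a formula with the same relative error for random linear forms in independent copies of a random vector over any finite field, with quantum side information.
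\end{abstract}

\section{Introduction}

Inverse theorems in additive combinatorics ask to what extent subgroups explain slow growth. Let $X_1,\ldots,X_m$ be independent copies of a random element $X$ of a finite vector space $G$. Let $T$ be an $r\times m$ scalar matrix of rank $r$, and write $TX^m\in G^r$ for the resulting linear forms. Every subspace $L\le G$ limits their entropy:
\begin{equation}\label{intro-obstruction}
 H(TX^m)\le m\,H(X\bmod L)+r\log|L|.
\end{equation}
For a single sum $X_1+X_2$ over a prime field, Gowers, Green, Manners, and Tao \cite{GGMT,GGMTTorsion} proved that the best such bound gives the entropy \emph{gain} up to a factor depending only on the characteristic. This is the entropic form of Marton's polynomial Freiman--Ruzsa conjecture, and its strength is its uniformity in $\dim G$. Dimension-free structure for larger growth was obtained by Cohen and Zakharov and by Park; see \cite{Park}. In coding theory, conditions like \eqref{intro-obstruction} govern random linear and group codes when $G$ is fixed and $m\to\infty$ \cite{KM,KP}. The usual arguments there take a union bound over subgroups, so their estimates deteriorate as $G$ grows.

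Bu, Gu, and Jaffe \cite{BGJPNAS,BGJRuzsa} introduced a convolution of qudit states in which stabilizer states take the place of subgroups, and they began the study of its inverse theory. Goodarzi \cite{Goodarzi} constructed weighted convolutions of many inputs, showed that their entropy gains are submodular, and derived quantum Pl\"unnecke--Ruzsa inequalities. That paper closes by asking how slow entropy growth is related to stabilizer structure and magic. For the Gowers $U^3$ norm of a pure state, inverse theorems with polynomial losses are known; see \cite{AD} and the survey \cite{Survey}.

In this paper we answer the question with an asymptotically exact formula. We keep many outputs of the convolution and choose its coefficients at random. We prove that the quantum form of \eqref{intro-obstruction} then accounts for the entropy gain up to a factor $1-o(1)$, provided that the numbers of kept and discarded outputs are both much larger than $\sqrt{m\log m}$. No smallness is assumed of the gain, and the number of copies needed for a given relative accuracy is independent of the size of the system. For pure inputs, the result is an analogue of Page's curve \cite{Page}. Such curves are known for squeezed Gaussian inputs to optical interferometers \cite{Iosue}; here the input state is arbitrary.

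There are two obstacles. When $m$ is fixed and $n$ is large, there are too many subspaces for a union bound, and an inverse theorem that loses a constant factor cannot simply be applied to the input. In addition, the side information in our problem is quantum. Measuring it can destroy a large part of the information it holds \cite{Locking}. The conditionally independent copies used in \cite{GGMT,GGMTTorsion} are also unavailable, and some classical inequalities proved with such copies fail under quantum conditioning \cite{Fanizza}.

\subsection{Main results}

Throughout, $d$ is any prime, $0<r<m$, and
\begin{equation}\label{epsilon}
 k=\min\{r,m-r\},\qquad \varepsilon_{m,r}=\frac{\sqrt{m\log m}}{k}.
\end{equation}
The letters $C$ and $c$ denote positive absolute constants, which we have not optimized.

\begin{itemize}
\item Our main result (Theorem~\ref{main theorem}) applies to any state $\rho_{AB}$ of $n$ qudits $A$ and a finite-dimensional memory $B$. Mix $m$ copies of $A$ by an orthogonal matrix $O$ over $\Z_d$, and let $\Gamma_\rho(O,r)$ be the gain in conditional entropy of the first $r$ outputs. For the single-copy quantity $E_\rho(m,r)$ defined in \eqref{quantum-E}, every $O$ satisfies $\Gamma_\rho(O,r)\le E_\rho(m,r)$, and a uniformly random $O$ satisfies
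\begin{equation}
 \E_O\,\Gamma_\rho(O,r)\ge(1-C\varepsilon_{m,r})\,E_\rho(m,r).
\end{equation}
For $r=m/2$, the relative error cannot in general be smaller than $c/\sqrt m$ (Proposition~\ref{sharpness}).

\item For a pure state $\psi$ without memory, $\Gamma_\psi(O,r)$ is the entanglement entropy between the two groups of outputs, and
\begin{equation}\label{intro-pure}
 E_\psi(m,r)=\min_{\mathsf S}\big[m\,H_\psi(\mathsf S)+k\,(n-\dim\mathsf S)\log d\big]
\end{equation}
(Corollary~\ref{pure}). Here $\mathsf S$ ranges over stabilizer groups, and $H_\psi(\mathsf S)$ is the Shannon entropy of the syndrome of $\psi$.

\item For independent copies of a random vector over any finite field, with quantum side information, the best bound \eqref{intro-obstruction} gives the mean entropy gain of a random $T$ up to relative error $C\varepsilon_{m,r}$ (Theorem~\ref{source theorem}). To our knowledge, this is new even without side information.

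\item The proof uses a polarization theorem with an absolute exponential rate (Theorem~\ref{polarization}). It covers all classical--quantum sources that are invariant under nonzero scalars, and in particular all sources on $\F_2^n$.
\end{itemize}

\subsection{Proof method}

Dense coding \cite{BW} turns $\rho$ into a classical variable with quantum side information, and turns convolution into linear forms. We then add the $m$ inputs one at a time, as in the cavity method \cite{ASS,Mourrat}. The effect of a new input is governed by a source $\bY$, namely one random linear form conditioned on the earlier ones. This source belongs to a pair whose law is invariant under $\GL_2$ and whose two members are, on average, almost independent. Such a pair corresponds to the three variables with sum zero in the endgame of \cite{GGMT}. The idea of bounding a submodular function through the symmetry of a random argument was suggested by Razborov's theorem on complexity measures \cite{Razborov}.

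The source $\bY$ need not be close to any one subspace. We show nevertheless that it cannot do much better than the best subspace in the relevant variational problem (Proposition~\ref{variational}). To do so, we apply Ar{\i}kan's transform \cite{Arikan} to the pair. On average, each step costs at most the mutual information of the pair, and $O(\log m)$ steps bring it close to a subspace. The large constants of the inverse theory thus affect only the error term.

Polarization to subspaces for a fixed alphabet is due to Abbe and Telatar \cite{AT}, and with quantum side information to Nasser and Renes \cite{NR}. Our quantitative version uses a square-root potential, as in \cite{GV}, together with a Freiman--Ruzsa inequality, as in the work of Abbe, Sandon, Shashkov, and Viazovska on Reed--Muller codes \cite{ASSV}. We need that inequality with a quantum memory and with a constant independent of the field. We prove it by the decrement strategy of \cite{GGMT}, using a potential argument in place of their Balog--Szemer\'edi--Gowers step.

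\paragraph{Organization of the paper.}
Section~\ref{prelim} defines the convolutions and collects entropy inequalities. Section~\ref{method} develops the polarization method, and Section~\ref{main section} proves the entropy formula. Section~\ref{consequences} treats pure states, linear hashing, a single beam splitter, and sharpness. Section~\ref{conclusion} lists the questions that remain.

\section{Preliminaries}\label{prelim}

All Hilbert spaces are finite-dimensional, and logarithms are natural unless a base is shown.

\subsection{Weyl twirls and convolution with many outputs}

Let $A$ consist of $n$ qudits, and put $D=d^n$ and $V=\Z_d^n\times\Z_d^n$. For $x=(x',x'')\in V$, let $w(x)=\mathsf Z^{x'}\mathsf X^{x''}$ be the Weyl operator; its phase will not matter. For a subspace $L\le V$, define the twirl
\begin{equation}
 \TT_L\rho=\frac1{|L|}\sum_{x\in L}w(x)\rho\,w(x)^\dagger ,
\end{equation}
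acting on $A$. For a state $\rho_{AB}$, put
\begin{align}
 a_L(\rho)&=S(A|B)_{\TT_L\rho}+\log\frac D{|L|},\qquad
 b_L(\rho)=S(A|B)_{\TT_L\rho}-S(A|B)_\rho,\\
 E_\rho(m,r)&=\min_{L\le V}\big[(m-r)\,a_L(\rho)+r\,b_L(\rho)\big].\label{quantum-E}
\end{align}

These quantities measure stabilizer structure. By the normal form for subspaces of a symplectic space, after a Clifford unitary we may split $A=A_1A_2A_3$ into $n_1,n_2,n_3$ qudits so that $L$ is generated by the $\mathsf Z$ operators on $A_2$ and all Weyl operators on $A_3$. Then $\TT_L$ measures $A_2$, with outcome $Z$, and completely depolarizes $A_3$. Since $|L|=d^{n_2+2n_3}$,
\begin{equation}\label{normal-form}
 a_L=S(A_1Z|B)+n_1\log d,\qquad b_L=S(A_1Z|B)+n_3\log d-S(A|B)_\rho .
\end{equation}
Thus $a_L$ measures the failure of $B$ to determine $Z$ and to be maximally entangled with $A_1$. The quantity $b_L$ is the relative entropy of $\rho$ with respect to $\TT_L\rho$; relative entropies of this kind were used to quantify magic in \cite{Tarabunga}.

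Let $\OO_m$ be the group of $m\times m$ matrices over $\Z_d$ with $OO^{\mathsf T}=I$. For $O\in\OO_m$ and $z\in(\Z_d^n)^m$, put $U_O\ket z=\ket{Oz}$. Orthogonality gives
\begin{equation}\label{covariance}
 U_O\,w(x)\,U_O^\dagger=w(Ox),\qquad x\in V^m.
\end{equation}
Apply $U_O$ to the $A$ registers of $\rho_{AB}^{\otimes m}$, call the outputs $A'_1,\ldots,A'_m$, and define
\begin{equation}
 \Gamma_\rho(O,r)=S(A'_1\cdots A'_r|B^m)-r\,S(A|B)_\rho .
\end{equation}
Without memory, each single output is a weighted convolution in the sense of \cite{Goodarzi}. For $O=\left(\begin{smallmatrix}s&t\\-t&s\end{smallmatrix}\right)$ with $st\ne0$, the first output is the convolution $\rho\boxtimes_{s,t}\rho$ of \cite{BGJRuzsa}.

\subsection{Sources with quantum memory}

Let $G$ be a finite-dimensional vector space over a finite field $\F$ with $q$ elements. A \emph{source} $\bX=(X|B)$ on $G$ is a state $\sum_{x\in G}p(x)\proj x\otimes\rho_x$ of a classical variable $X$ and a memory $B$. The memory may contain classical registers. Different sources in one formula, and copies of one source, are independent, that is, in a product state. We write $\bX+\bY$ for the sum of the variables together with both memories, and $U_L$ for a uniform variable on a subspace $L$.

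\emph{The symbols $H$ and $I$ are always conditioned on all memories present.} Their arguments are classical. By strong subadditivity, all conditional entropies and conditional mutual informations are therefore nonnegative, and the chain rule and data processing hold as for Shannon entropy.

For independent $X,Y,Z$ and a linear map $\pi$, data processing for $I(X:X+Y)=H(X+Y)-H(Y)$ gives
\begin{align}
 0\le H(X+Y+Z)-H(Y+Z)&\le H(X+Y)-H(Y),\label{returns}\\
 0\le H(\pi X+\pi Y)-H(\pi Y)&\le H(X+Y)-H(Y).\label{projection}
\end{align}
If $Z$ is independent of a pair $(P,Q)$, then
\begin{equation}\label{triangle}
 H(P+Q)+H(Z)\le H(P+Z)+H(Q-Z).
\end{equation}
Indeed, the right side is at least $H(P+Z,Q-Z)=H(P+Q)+H(P+Z|P+Q)$, and the last term is at least $H(P+Z|P,Q)=H(Z)$.

We use twice the entropic Ruzsa distance \cite{Tao}:
\begin{equation}
 \dist(\bX,\bY)=2H(X-Y)-H(X)-H(Y).
\end{equation}
It is symmetric and at least $|H(X)-H(Y)|$. It satisfies the triangle inequality by \eqref{triangle}, and it does not increase under linear maps by \eqref{projection}. Define the nonnegative quantities
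\begin{align}
 a_L(\bX)&=H(X+U_L)-\log|L|=H(X\bmod L),\\
 b_L(\bX)&=H(X+U_L)-H(X)=\log|L|-H(X|X\bmod L),\\
 \Delta(\bX)&=\min_{L\le G}\dist(\bX,U_L)=\min_{L\le G}\,[a_L(\bX)+b_L(\bX)].
\end{align}
Note that $a_L-b_L=H(X)-\log|L|$.

Write $\bX\cong\bY$ if two sources differ by a unitary on the memory. We call $\bX$ \emph{homogeneous} if $(\lambda X|B)\cong(X|B)$ for all $\lambda\in\F^\times$. Every source has a homogenization
\begin{equation}\label{homogenize}
 \widetilde\bX=(\lambda X|\lambda,B),\qquad \lambda\text{ independent and uniform on }\F^\times,
\end{equation}
which is homogeneous and has the same values of $H$, $a_L$, and $b_L$.

The \emph{doubling} of a source is $\kappa(\bX)=H(X_1+X_2)-H(X)$. Its two \emph{children} are
\begin{equation}
 \bX^+=(X_1+X_2|B_1B_2),\qquad \bX^-=(X_1|X_1+X_2,B_1B_2).
\end{equation}
Iteration defines the \emph{descendants} $\bX^\omega$ for $\omega\in\{+,-\}^\ell$, $\ell\ge0$.

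\begin{lemma}\label{children}
Let $\bX$ be homogeneous, with $\kappa=\kappa(\bX)$. Then its children are homogeneous, $\kappa\le\dist(\bX,\bY)$ for every $\bY$, and
\begin{equation}
 H(\bX^\pm)=H(\bX)\pm\kappa,\qquad \kappa(\bX^+)+\kappa(\bX^-)\le2\kappa,\qquad \dist(\bX,\bX^\pm)\le3\kappa .
\end{equation}
\end{lemma}

\begin{proof}
For homogeneity, apply the memory unitary to both copies and, for $\bX^-$, relabel the register holding $X_1+X_2$. The bound on $\kappa$ is the triangle inequality for $\dist(\bX,\bX)=2\kappa$. The entropy identity is the chain rule. The next inequality is the fibring inequality of \cite{GGMT}: for four copies, with $P=X_1+X_2$ and $Q=X_3+X_4$,
\begin{align*}
 2H(\bX)+2\kappa=H(X_1+X_3,X_2+X_4)&\ge H(P+Q)+H(X_1+X_3|P,Q)\\
 &=2H(\bX)+\kappa(\bX^+)+\kappa(\bX^-).
\end{align*}
Finally, $H(\bX+\bX^+)\le H(\bX)+2\kappa$ by \eqref{returns}, and $H(\bX+\bX^-)\le H(\bX)+\kappa$ by dropping the conditioning. These give the distance bounds.
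\end{proof}

\section{The polarization method}\label{method}

We first express convolution entropies through sources. We then introduce symmetric pairs and use them to prove that homogeneous sources polarize at an absolute rate.

\subsection{From states to sources}

Given $\rho_{AB}$, let $\bX_\rho$ be the source in which $X$ is uniform on $V$ and the memory $AB$ is in the state $w(X)\rho\,w(X)^\dagger$. The shift by $\log D$ below is the one that appears for characteristic kernels in \cite{Goodarzi}.

\begin{proposition}\label{bridge}
We have $H(\bX_\rho)=S(A|B)_\rho+\log D$, $a_L(\bX_\rho)=a_L(\rho)$, and $b_L(\bX_\rho)=b_L(\rho)$. If $T$ consists of the first $r$ rows of $O\in\OO_m$, then
\begin{equation}
 \Gamma_\rho(O,r)=H(TX^m)-rH(\bX_\rho).
\end{equation}
\end{proposition}

\begin{proof}
Let $K\le V^m$. Given $X^m\bmod K$, the memory is in a unitary conjugate of $\TT_K\rho^{\otimes m}$. Its average state is $(I/D\otimes\rho_B)^{\otimes m}$. Since $X^m\bmod K$ is uniform on $D^{2m}/|K|$ points,
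\begin{equation}\label{coset}
 H(X^m\bmod K)=m\log D-\log|K|+S(A^m|B^m)_{\TT_K\rho^{\otimes m}}.
\end{equation}
Taking $m=1$, and $K=0$ or $K=L$, gives the first three identities. Now take $K=\ker T$, so that $|K|=D^{2(m-r)}$. By \eqref{covariance}, conjugation by $U_O$ turns $\TT_K$ into complete depolarization of the last $m-r$ outputs. The last term of \eqref{coset} is thus $S(A'_1\cdots A'_r|B^m)+(m-r)\log D$. Hence $H(TX^m)=S(A'_1\cdots A'_r|B^m)+r\log D$.
\end{proof}

\subsection{Symmetric pairs}

\begin{definition}[Symmetric pair]
A source $\bP=(Y_1,Y_2|B)$ on $G^2$ is a \emph{symmetric pair} if $(M(Y_1,Y_2)|B)\cong\bP$ for all $M\in\GL_2(\F)$. Its \emph{marginal} is the homogeneous source $\bY=(Y_1|B)$. Its \emph{defect} is $\delta(\bP)=I(Y_1:Y_2)=2H(\bY)-H(\bP)$.
\end{definition}

For example, $U_{L\times L}$ is a symmetric pair with defect zero. The argument for homogeneity in Lemma~\ref{children} shows that the children of a symmetric pair are symmetric pairs.

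\begin{lemma}[Exchange inequalities]\label{exchange}
Let $\bP$ be a symmetric pair with marginal $\bY$ and defect $\delta$. For every source $\bX$ on $G$,
\begin{align}
 H(\bX^++\bY)+H(\bX^-+\bY)&\le2H(\bX+\bY)+\delta,\label{exchange-X}\\
 H(\bX+\bY^+)+H(\bX+\bY^-)&\le2H(\bX+\bY)+\delta.\label{exchange-Y}
\end{align}
\end{lemma}

\begin{proof}
Take two copies of $\bX$, and put $Q=X_1+X_2$ and $Y_3=Y_1+Y_2$. By symmetry, $(Y_3|B)\cong\bY$ and $I(Y_1:Y_3)=\delta$. Hence
\begin{align*}
 2H(\bX+\bY)&\ge H(X_1+Y_1,X_2+Y_2)\ge H(Q+Y_3)+H(X_1+Y_1|Q,Y_3)\\
 &\ge H(Q+Y_3)+H(X_1+Y_1|Q)-I(X_1,X_2,Y_1:Y_3).
\end{align*}
The last mutual information equals $\delta$, which proves \eqref{exchange-X}.

For \eqref{exchange-Y}, let $Y'$ belong to an independent copy of $\bY$. By homogeneity we may change its sign, so
\begin{equation}\label{exchange-step}
 H(\bX+\bY^-)=H(X+Y_1|Y_1-Y')=2H(\bX+\bY)-I(X+Y_1:X+Y')-H(\bY^+).
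\end{equation}
Since $I(X+Y_1:Y_2|X+Y')\le I(X,Y',Y_1:Y_2)=\delta$, we have
\begin{align*}
 I(X+Y_1:X+Y')+\delta&\ge I(X+Y_1:X+Y'+Y_2)\\
 &\ge H(X+Y'+Y_2)-H(Y'+Y_2-Y_1)=H(\bX+\bY^+)-H(\bY^+).
\end{align*}
The last step uses $(Y_2-Y_1|B)\cong(Y_2|B)\cong\bY$. Substitution in \eqref{exchange-step} finishes the proof.
\end{proof}

Random linear forms supply symmetric pairs. Take $N$ copies of $\bX$ and an independent uniform $F\in\GL_N(\F)$. Store $F$ in the memory, put $(Z_1,\ldots,Z_N)=FX^N$, and define
\begin{equation}\label{flag}
 \bY_{N,j}=(Z_{j+1}|Z_{\le j},F,B^N),\qquad \bP_{N,j}=(Z_{j+1},Z_{j+2}|Z_{\le j},F,B^N)
\end{equation}
for $0\le j\le N-1$ and $0\le j\le N-2$, respectively. Put $y_{N,j}=H(\bY_{N,j})-H(\bX)$.

\begin{lemma}\label{flags}
The source $\bP_{N,j}$ is a symmetric pair with marginal $\bY_{N,j}$ and defect $y_{N,j}-y_{N,j+1}$. The sequence $(y_{N,j})_j$ is nonincreasing and sums to zero. Moreover, $\Delta(\bP_{N,j})\le N\Delta(\bX)$.
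\end{lemma}

\begin{proof}
Applying $M\in\GL_2(\F)$ to rows $j+1$ and $j+2$ permutes $\GL_N(\F)$ and fixes the earlier rows. It therefore only relabels the register $F$, which proves symmetry. The defect is $H(Z_{j+2}|Z_{\le j})-H(Z_{j+2}|Z_{\le j+1})=y_{N,j}-y_{N,j+1}$, so the sequence is nonincreasing. Its sum is $H(FX^N)-NH(\bX)=0$.

For $L\le G$, we have $a_{L\times L}(\bP_{N,j})\le H(X^N\bmod L^N)=Na_L(\bX)$. Next, expand
\[
 H(Z^N|Z^N\bmod L^N)=N\log|L|-Nb_L(\bX)
\]
by the chain rule. The terms for $Z_{j+1}$ and $Z_{j+2}$ total at most $2\log|L|-b_{L\times L}(\bP_{N,j})$, and every other term is at most $\log|L|$. Thus $b_{L\times L}(\bP_{N,j})\le Nb_L(\bX)$.
\end{proof}

\subsection{Polarization at an absolute rate}

The next lemma takes the place of the Balog--Szemer\'edi--Gowers step.

\begin{lemma}\label{descent}
Let $R,\delta>0$. Let $\bX$ be homogeneous, and let $\bY$ be the marginal of a symmetric pair of defect at most $\delta$, with $\dist(\bX,\bY)\le R$. Then some descendant $\bW$ of $\bX$ satisfies $\dist(\bX,\bW)\le3R$ and $\kappa(\bW)\le4\sqrt{R\delta}$.
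\end{lemma}

\begin{proof}
For a descendant $\bW$, put $x=H(\bW)-H(\bY)$ and
\[
 \phi(\bW)=\dist(\bW,\bY)-\tfrac12\min\{|x|,\,x^2/(4R)\}.
\]
Then $\frac12\dist(\bW,\bY)\le\phi(\bW)\le\dist(\bW,\bY)$. Suppose that $\phi(\bW)\le R$, as holds for $\bW=\bX$. Both $|x|$ and $\kappa(\bW)$ are then at most $2R$, so the minimum is attained by the quadratic term at $x$ and at $x\pm\kappa(\bW)$. By \eqref{exchange-X},
\[
 \tfrac12[\phi(\bW^+)+\phi(\bW^-)]\le\phi(\bW)+\delta-\frac{\kappa(\bW)^2}{8R}.
\]
While $\kappa(\bW)>4\sqrt{R\delta}$, we may therefore pass to a child and lower $\phi$ by at least $\delta$. Since $\phi\ge0$, this process stops. The final source has $\dist(\bW,\bY)\le2R$, and the triangle inequality applies.
\end{proof}

\begin{lemma}\label{rigidity}
Fix $G$. If $\bX^{(j)}$ are homogeneous sources on $G$, with arbitrary memories, and $\kappa(\bX^{(j)})\to0$, then $\liminf_j\Delta(\bX^{(j)})=0$.
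\end{lemma}

\begin{proof}
We suppress the index $j$. For $z\in G$, let $\zeta_z$ be the joint state of $X+z$ and the memory. Pass to a subsequence along which every $\|\zeta_z-\zeta_0\|_1$ converges, and let $L$ be the set of $z$ for which the limit is zero. We have $\|\zeta_z-\zeta_{z'}\|_1=\|\zeta_{z-z'}-\zeta_0\|_1$, so $L$ is a subgroup. By homogeneity it is a subspace. Conditional entropy is uniformly continuous in trace norm, with a modulus independent of the conditioning system \cite{AF}. Hence $b_L=H(X+U_L)-H(X)\to0$.

Let $Z$ be independent and uniform on a set of coset representatives of $L$. For large $j$, the possible states $\zeta_Z$ are separated in trace norm by a fixed positive constant. Given $\zeta_Z^{\otimes N}$, assign one batch of copies to each pair of representatives, and repeat on that batch the optimal binary measurement for the pair. By Hoeffding's inequality, the true value wins all its comparisons with probability tending to one as $N\to\infty$, uniformly in large $j$. Fano's inequality gives $\eta_N\to0$, independent of $j$, such that
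\[
 \log|G/L|-\eta_N\le H(X_1+Z,\ldots,X_N+Z)-NH(X)\le\log|G|-H(X)+(N-1)\kappa .
\]
For the second inequality, describe the tuple by $X_1+Z$ and the differences $X_i-X_1$. Letting $j\to\infty$ and then $N\to\infty$ gives $\limsup H(X)\le\log|L|$. Thus the nonnegative quantity $a_L=b_L+H(X)-\log|L|$ also tends to zero.
\end{proof}

\begin{proposition}\label{doubling}
Every homogeneous source satisfies $\Delta(\bX)\le C_0\,\kappa(\bX)$, where $C_0=2^{28}$.
\end{proposition}

\begin{proof}
Put $N=2^{20}$ and $\kappa=\kappa(\bX)$. We claim that some descendant $\bW$ satisfies
\begin{equation}\label{decrement}
 \kappa(\bW)\le(1-1/N)\kappa,\qquad\dist(\bX,\bW)\le246\,\kappa .
\end{equation}
If $\kappa=0$, take $\bW=\bX$. Otherwise let $\bX_0=\bX$ and $\bX_{i+1}=\bX_i^+$. Lemma~\ref{children} gives $\kappa(\bX_{i+1})\le2\kappa(\bX_i)-\kappa(\bX_i^-)$. By induction, if $i\le20$ and $\kappa(\bX_l^-)>(1-1/N)\kappa$ for all $l<i$, then
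\[
 \kappa(\bX_l)\le\big(1+(2^l-1)/N\big)\kappa\le2\kappa\qquad(l\le i).
\]
If $\kappa(\bX_i^-)\le(1-1/N)\kappa$ for some $i<20$, take the first such $i$ and put $\bW=\bX_i^-$. The path to $\bW$ has at most $20$ steps, each of length at most $6\kappa$, so \eqref{decrement} holds.

In the remaining case, the nondecreasing function $g(l)=H(X_1+\cdots+X_l)-H(X)$ satisfies $g(N)=\sum_{i<20}\kappa(\bX_i)\le40\kappa$. By \eqref{returns}, $g(N+1)\le41\kappa$. Let $\bP$ be $\bP_{N,j}$ with $j$ uniform on $\{0,\ldots,N/2-1\}$ and stored in the memory, and let $\bY$ be its marginal. By homogeneity, the entropy of a linear form in the $X_i$ depends only on its number of nonzero coefficients. Therefore
\[
 y_{N,0}\le g(N),\qquad H(\bX+\bY)\le H(\bX)+g(N+1).
\]
Since $(y_{N,j})_j$ is nonincreasing with sum zero, we also have $H(\bY)\ge H(\bX)$ and $y_{N,N/2}\ge-y_{N,0}$. With $R=82\kappa$, it follows that
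\[
 \dist(\bX,\bY)\le R,\qquad\delta(\bP)=\frac2N(y_{N,0}-y_{N,N/2})\le\frac{2R}N .
\]
Lemma~\ref{descent} gives a descendant within $3R=246\kappa$ of $\bX$ whose doubling is at most $4R\sqrt{2/N}<\kappa/2$. This proves \eqref{decrement}.

Iterating \eqref{decrement} gives homogeneous sources on $G$, all within $246N\kappa$ of $\bX$, whose doubling tends to zero. Lemma~\ref{rigidity} and the triangle inequality finish the proof.
\end{proof}

\begin{theorem}[Uniform polarization]\label{polarization}
There is an absolute constant $\theta<1$ such that every homogeneous source on a finite vector space satisfies, for all $\ell\ge0$,
\begin{equation}
 \E_{\omega\in\{+,-\}^\ell}\sqrt{\Delta(\bX^\omega)}\le\theta^\ell\sqrt{2\Delta(\bX)} .
\end{equation}
\end{theorem}

\begin{proof}
Put $\Theta(\bX)=\min_L(\sqrt{a_L}+\sqrt{b_L})$, so that $\sqrt\Delta\le\Theta\le\sqrt{2\Delta}$. It suffices to prove that $\frac12[\Theta(\bX^+)+\Theta(\bX^-)]\le\theta\,\Theta(\bX)$.

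Fix a minimizing $L$ for $\Theta=\Theta(\bX)$. Write $a,b$ and $a^\pm,b^\pm$ for the values of $a_L,b_L$ at $\bX$ and $\bX^\pm$. Applying \eqref{exchange-X} to the pair $U_{L\times L}$ gives $a^++a^-\le2a$ and $b^++b^-\le2b$. This settles the case $\Theta=0$. Otherwise, $\kappa=\kappa(\bX)\ge\Theta^2/(2C_0)>0$ by Proposition~\ref{doubling}.

We have $(a^+-a^-)-(b^+-b^-)=2\kappa$, so one of the two differences has modulus at least $\kappa$. Suppose it is the first; the other case is identical. Then $|\sqrt{a^+}-\sqrt{a^-}|\ge\kappa/(2\sqrt a)$, whence $(\sqrt{a^+}+\sqrt{a^-})^2\le4a-\kappa^2/(4a)$. Using $a\le\Theta^2$, we obtain
\[
 \tfrac12\big(\sqrt{a^+}+\sqrt{a^-}\big)\le\sqrt a-\frac{\kappa^2}{32a^{3/2}}\le\sqrt a-\frac{\Theta}{128C_0^2}.
\]
By concavity, $\frac12(\sqrt{b^+}+\sqrt{b^-})\le\sqrt b$. Thus $\theta=1-1/(128C_0^2)$ works.
\end{proof}

\section{Entropy of a random quantum convolution}\label{main section}

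We now state the main result and its counterpart for sources. Recall $k$ and $\varepsilon_{m,r}$ from \eqref{epsilon}.

\begin{theorem}\label{main theorem}
Let $d$ be prime, let $\rho_{AB}$ be a state of $n$ qudits and a finite-dimensional memory, and let $0<r<m$. Then $0\le\Gamma_\rho(O,r)\le E_\rho(m,r)$ for every $O\in\OO_m$. If $O$ is uniform on $\OO_m$, then
\begin{equation}
 \E_O\,\Gamma_\rho(O,r)\ge(1-C\varepsilon_{m,r})\,E_\rho(m,r),
\end{equation}
where $C$ is an absolute constant.
\end{theorem}

\begin{theorem}\label{source theorem}
Let $\bX$ be any source on a finite vector space $G$ over $\F$, and let $0<r<m$. For an $r\times m$ matrix $T$ over $\F$ of rank $r$, put
\begin{equation}
 h(T)=H(TX^m)-rH(X),\qquad E=\min_{L\le G}\big[(m-r)\,a_L(\bX)+r\,b_L(\bX)\big].
\end{equation}
Then $0\le h(T)\le E$. If $T$ is uniform among such matrices, then $\E_T\,h(T)\ge(1-C\varepsilon_{m,r})E$, where $C$ is an absolute constant.
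\end{theorem}

\begin{remark}
The lower bounds have content when $k>C\sqrt{m\log m}$. Since the upper bounds hold for every matrix, Markov's inequality shows that the relative error is at most $C\varepsilon_{m,r}/\eta$ with probability at least $1-\eta$.
\end{remark}

The proof rests on a variational inequality. Fix a source $\bX$ and numbers $\sigma,\tau>0$ with $\sigma+\tau=1$. For a source $\bY$, define
\begin{equation}
 \Psi(\bY)=H(\bX+\bY)-\sigma H(\bY)-\tau H(\bX)\ge0,
\end{equation}
and put
\begin{equation}\label{small-e}
 e=\min_L\Psi(U_L)=\min_L\,[\sigma a_L(\bX)+\tau b_L(\bX)].
\end{equation}
The essential feature of the next bound is that $\Psi(\bY)$ has coefficient one.

\begin{proposition}\label{variational}
If $\bP$ is a symmetric pair with marginal $\bY$, then for every integer $\ell\ge1$,
\begin{equation}
 e\le\Psi(\bY)+\ell\,\delta(\bP)+\theta^\ell\sqrt{2e\,\Delta(\bP)} .
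\end{equation}
\end{proposition}

\begin{proof}
Let $\bZ_\omega$ be the marginal of $\bP^\omega$. Then $\bZ_+=\bY^+$, while $\bZ_-$ is $\bY^-$ with one more classical register in its memory. Put $\gamma=H(\bY^-)-H(\bZ_-)\ge0$. Passing to children preserves the average entropy of both $\bP$ and $\bY$, so
\[
 \delta(\bP^+)+\delta(\bP^-)=2\delta(\bP)-2\gamma .
\]
Thus the average defect does not increase, and $\gamma\le\delta(\bP)$. Conditioning reduces entropy, so $\Psi(\bZ_-)\le\Psi(\bY^-)+\gamma$. Together with \eqref{exchange-Y}, this gives
\[
 \tfrac12[\Psi(\bZ_+)+\Psi(\bZ_-)]\le\Psi(\bY)+\delta(\bP).
\]
Applying these two estimates at each of $\ell$ levels yields
\begin{equation}\label{drift}
 \E_{\omega\in\{+,-\}^\ell}\Psi(\bZ_\omega)\le\Psi(\bY)+\ell\,\delta(\bP).
\end{equation}

For any source $\bZ$ and subspace $L$, \eqref{triangle} gives $H(X+U_L)\le H(X+Z)+H(U_L-Z)-H(Z)$. Therefore
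\[
 \Psi(U_L)\le\Psi(\bZ)+\sigma a_L(\bZ)+\tau b_L(\bZ),
\]
and so $e\le\Psi(\bZ)+\Delta(\bZ)$. Projection onto the first coordinate gives $\Delta(\bZ_\omega)\le\Delta(\bP^\omega)$. Since $\Psi\ge0$,
\[
 e-\Psi(\bZ_\omega)\le\min\{e,\Delta(\bP^\omega)\}\le\sqrt{e\,\Delta(\bP^\omega)} .
\]
Average over $\omega$, use \eqref{drift}, and apply Theorem~\ref{polarization} to the homogeneous source $\bP$ on $G^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{source theorem}]
Conditioning on the inputs outside an invertible $r\times r$ submatrix gives $h(T)\ge0$. Given $X^m\bmod L^m$, the vector $TX^m$ has at most $|L|^r$ possible values. Hence $H(TX^m)\le ma_L+r\log|L|$, which gives $h(T)\le E$.

For the lower bound we may assume that $\bX$ is homogeneous. Indeed, the homogenization \eqref{homogenize} preserves $E$. It also preserves $\E_Th(T)$, because the law of $T$ is invariant under rescaling its columns.

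Let $h_N(j)$ be the mean of $h(T)$ over $j\times N$ matrices of rank $j$. Then $h_N(j)=\sum_{i<j}y_{N,i}$, which is concave in $j$ by Lemma~\ref{flags}. We must bound $h_m(r)$ from below. Choose a positive integer $\ell=O(\log m)$ such that
\begin{equation}\label{choice}
 \theta^\ell\sqrt{2m}+2^{1-\ell}m\le1/m,
\end{equation}
and put $\nu=\lceil\sqrt{m\ell}\,\rceil$. If $k<4\nu$, the assertion is trivial for large enough $C$. Assume $k\ge4\nu$; then $m\ge\ell$, and so $\nu\ge\ell$. Put
\[
 \tau=\frac{r-2\nu}{m-4\nu},\qquad\sigma=1-\tau .
\]
Let $a,b$ be the values of $a_L(\bX),b_L(\bX)$ at a minimizer in \eqref{small-e}, and put $\Lambda=e/(\sigma\tau)=a/\tau+b/\sigma$. Then
\begin{equation}\label{scale}
 e\le\Delta(\bX)\le a+b\le\Lambda .
\end{equation}

\medskip\noindent\emph{Adding one input.}
Let $N<m$ and $\nu\le j\le N-\nu$. The value $h(T)$ depends only on the row space of $T$. A uniform $(j+1)$-dimensional subspace of $\F^{N+1}$ contains the last basis vector with probability at most $q^{-(N-j)}$. It lies in $\F^N\times\{0\}$ with probability at most $q^{-(j+1)}$. The group $\GL_N(\F)$ is transitive on the remaining subspaces. Conditioned on avoiding both events, the subspace therefore has the law of the span of the forms $Z_1,\ldots,Z_j,Z_{j+1}+X_{N+1}$, with the notation of \eqref{flag}. The conditional mean of $h$ is thus $h_N(j)+u_{N,j}$, where
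\[
 u_{N,j}=H(\bX+\bY_{N,j})-H(\bX).
\]
Every value of $h$ lies in $[0,m\Lambda]$, by the bounds already proved. Consequently,
\begin{equation}\label{cavity}
 h_{N+1}(j+1)\ge h_N(j)+u_{N,j}-\xi,\qquad\xi=2^{1-\ell}m\Lambda .
\end{equation}

Now let $\nu<j<N-\nu$. The rows of $F$ are exchangeable and conditioning reduces entropy, so $u_{N,j-1}\ge u_{N,j}$. Applying \eqref{cavity} at $j-1$ gives
\[
 h_{N+1}(j)\ge h_N(j)-y_{N,j-1}+u_{N,j}-\xi .
\]
Since $\Psi(\bY_{N,j})=u_{N,j}-\sigma y_{N,j}$, we obtain
\[
 \tau h_{N+1}(j+1)+\sigma h_{N+1}(j)-h_N(j)\ge\Psi(\bY_{N,j})-(y_{N,j-1}-y_{N,j})-\xi .
\]
Apply Proposition~\ref{variational} to $\bP_{N,j}$. By Lemma~\ref{flags} and \eqref{scale}, its last term is at most $\theta^\ell\sqrt{2m}\,\Lambda$. In view of \eqref{choice},
\begin{equation}\label{one-step}
 \tau h_{N+1}(j+1)+\sigma h_{N+1}(j)-h_N(j)\ge e-\ell\,(y_{N,j-1}-y_{N,j+1})-\Lambda/m .
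\end{equation}

\medskip\noindent\emph{Averaging the defect.}
Let $j_0$ be uniform on $\{\nu+1,\ldots,3\nu-1\}$. Independently, let $J_i$ be the number of successes in the first $i$ of a sequence of independent trials with success probability $\tau$. Put $N=4\nu+i$ and $j=j_0+J_i$, so that $\nu<j<N-\nu$ always holds. Averaging over $j_0$, telescoping, and using monotonicity gives
\begin{equation}\label{telescope}
 \E\,(y_{N,j-1}-y_{N,j+1})\le\frac2\nu\,\E\,(y_{N,\nu+J_i}-y_{N,3\nu+J_i}).
\end{equation}
For $0<l<N$, we have $h_N(l)=\sum_{l'<l}y_{N,l'}=-\sum_{l'\ge l}y_{N,l'}$ and $h_N(l)\le(N-l)a+lb$. Monotonicity of the $y_{N,l}$ then gives
\[
 y_{N,l}\le b+\frac{aN}{l},\qquad -y_{N,l}\le a+\frac{bN}{N-l}.
\]
The binomial identity $\E(1+J_i)^{-1}=(1-\sigma^{i+1})/((i+1)\tau)$ implies $\E[N/(\nu+J_i)]\le4+1/\tau$. In the same way, $\E[N/(\nu+i-J_i)]\le4+1/\sigma$. The expectation on the right of \eqref{telescope} is therefore at most $5(a+b)+a/\tau+b/\sigma\le6\Lambda$.

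\medskip\noindent\emph{Summing the increments.}
By \eqref{one-step} and \eqref{telescope}, the quantity $\E\,h_{4\nu+i}(j_0+J_i)$ increases by at least $e-12\ell\Lambda/\nu-\Lambda/m$ at each step. It is nonnegative at $i=0$. At $i=m-4\nu$, the mean of $j_0+J_i$ is $r$. Concavity of $h_m$ gives
\[
 h_m(r)\ge E'-(12m\ell/\nu+1)\Lambda,\qquad E'=(m-4\nu)e .
\]
Since $E'=\min_L[(m-r-2\nu)a_L+(r-2\nu)b_L]$, we have
\[
 (1-2\nu/k)E\le E'\le E,\qquad \Lambda=\frac{E'}{r-2\nu}+\frac{E'}{m-r-2\nu}\le\frac{4E}k .
\]
As $m\ell/\nu\le\nu$, we conclude that $h_m(r)\ge\big(1-(50\nu+4)/k\big)E$. This proves the theorem, because $\nu=O(\sqrt{m\log m})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main theorem}]
By Proposition~\ref{bridge}, $\Gamma_\rho(O,r)=h(T)$ and $E_\rho(m,r)=E$ for the source $\bX_\rho$. This gives the bounds for every $O$.

For uniform $O$, the row space of $T$ is uniform on the $\OO_m$-orbit of a coordinate subspace. The stabilizer of that subspace is $\OO_r\times\OO_{m-r}$. By \cite{MacWilliams},
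\[
 |\OO_j|=\beta\,d^{j(j-1)/2}\prod_{1\le i<j/2}(1-d^{-2i}).
\]
Here $\beta=1$ if $d=2$. For odd $d$, we have $\beta=2$ if $j$ is odd and $\beta=2(1\pm d^{-j/2})$ if $j$ is even. In all cases $\frac12\le d^{-j(j-1)/2}|\OO_j|\le3$, so the orbit has at least $d^{r(m-r)}/18$ elements. The number of all $r$-dimensional subspaces is at most $d^{r(m-r)}\prod_{i\ge1}(1-d^{-i})^{-1}\le4d^{r(m-r)}$. The orbit thus has density at least $1/72$. Since $E-h(T)$ is a nonnegative function of the row space,
\[
 \E_O\,[E_\rho(m,r)-\Gamma_\rho(O,r)]\le72\,\E_T\,[E-h(T)],
\]
and Theorem~\ref{source theorem} applies.
\end{proof}

\section{Consequences of the entropy formula}\label{consequences}

\subsection{The Page curve of a pure state}

We identify a stabilizer group with an isotropic subspace $\mathsf S\le V$, possibly zero. The operators $w(x)$ with $x\in\mathsf S$ commute. Let $H_\psi(\mathsf S)$ be the Shannon entropy of their joint measurement on $\psi$.

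\begin{corollary}[Page curve]\label{pure}
Let $\psi$ be a pure state of $n$ qudits, without memory. Then $E_\psi(m,r)$ is given by \eqref{intro-pure}. For uniform $O\in\OO_m$, the mean entanglement entropy of $U_O\ket\psi^{\otimes m}$ between the first $r$ outputs and the rest lies between $(1-C\varepsilon_{m,r})E_\psi(m,r)$ and $E_\psi(m,r)$.
\end{corollary}

\begin{proof}
Given $L$, let $\mathsf S=L\cap L^\perp$, where $\perp$ denotes the symplectic complement. In \eqref{normal-form}, the outcome $Z$ is the syndrome of $\mathsf S$, and $n_1+n_3=n-\dim\mathsf S$. Hence
\[
 (m-r)a_L+rb_L=mS(A_1Z)+[(m-r)n_1+rn_3]\log d\ge mH_\psi(\mathsf S)+k(n-\dim\mathsf S)\log d .
\]
Conversely, let $\mathsf S$ be isotropic. If $r\le m/2$, equality holds for $L=\mathsf S^\perp$, where $n_1=0$. If $r\ge m/2$, it holds for $L=\mathsf S$, where $n_3=0$ and $A_1$ is pure given $Z$. Now apply Theorem~\ref{main theorem}.
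\end{proof}

\begin{remark}
For fixed $O$, the gain $\Gamma$ is additive under tensor products of input states. Replacing $(m,r)$ by $(jm,jr)$ and letting $j\to\infty$ shows that $E_\rho(m,r)$ is additive too. For example, let $\psi$ consist of $n$ copies of a pure one-qudit state whose least entropy in a stabilizer basis is $H_0$. Then
\[
 E_\psi(m,r)=n\min\{mH_0,\;r\log d,\;(m-r)\log d\}.
\]
This is Page's triangular curve, cut off at a height set by the magic of the input.
\end{remark}

\subsection{Linear hashing with few samples}

The endpoints $L=0$ and $L=G$ give compression and extraction bounds. In both, the error per bit of input tends to zero at a rate independent of $G$.

\begin{corollary}
Let $\bX$ and the random matrix $T$ be as in Theorem~\ref{source theorem}, and put $\eta=C\sqrt{m\log m}\,\log|G|$.
\begin{enumerate}
\item If $H(X|X\bmod L)\le\frac rm\log|L|$ for every subspace $L$, then $\E_TH(X^m|TX^m)\le\eta$.
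\item If $H(X\bmod L)\ge\frac rm\log|G/L|$ for every subspace $L$, then $\E_TH(TX^m)\ge r\log|G|-\eta$.
\end{enumerate}
\end{corollary}

\begin{proof}
The choices $L=0$ and $L=G$ show that $E\le k\log|G|$. By Theorem~\ref{source theorem}, $\E_TH(TX^m)$ is therefore within $\eta$ of $\min_L[mH(X\bmod L)+r\log|L|]$. This minimum is $mH(X)$ in case (i) and $r\log|G|$ in case (ii).
\end{proof}

\subsection{A single beam splitter}

The gain at one beam splitter determines $E_\rho(2,1)$ up to a factor $O(\log d)$. It therefore controls every convolution of copies of $\rho$, by a bound that is linear in $m$ however many outputs are kept.

\begin{corollary}\label{single}
Let $s,t\in\Z_d^\times$ satisfy $s^2+t^2=1$, and let $K$ be the gain $\Gamma_\rho(O,1)$ for $O=\left(\begin{smallmatrix}s&t\\-t&s\end{smallmatrix}\right)$. Then
\begin{equation}
 K\le\min_L\,[a_L(\rho)+b_L(\rho)]\le CK\log d .
\end{equation}
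Consequently, $\Gamma_\rho(O',r)\le CmK\log d$ for all $O'\in\OO_m$ and $0<r<m$.
\end{corollary}

\begin{proof}
The first inequality is the upper bound of Theorem~\ref{main theorem}. For the second, we use the binary expansion argument for dilates \cite{Bukh,GGMTTorsion}. Take $\bX=\bX_\rho$ and put $f(\lambda)=H(X_1-\lambda X_2)-H(X)$. Inequality \eqref{triangle} with $(P,Q,Z)=(sX_1,-sX_2,tX_3)$ gives $f(1)\le2K$. With $(X_1,-\lambda\mu X_2,-\lambda X_3)$, it gives $f(\lambda\mu)\le f(\lambda)+f(\mu)$ for $\lambda\ne0$. With $(X_1-X_2,-\lambda X_2,-X_3)$, and using \eqref{returns}, it gives $f(\lambda+1)\le f(\lambda)+2f(1)$. Hence $f(\lambda)\le(1+5\log_2\lambda)f(1)$ for the integers $1\le\lambda<d$.

The doubling of $\widetilde\bX$ is the average of these values of $f$. Proposition~\ref{doubling} now gives $\Delta(\bX)=\Delta(\widetilde\bX)\le CK\log d$. The last assertion follows from $E_\rho(m,r)\le m\Delta(\bX)$.
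\end{proof}

\subsection{Optimality of the error}

\begin{proposition}[Sharpness]\label{sharpness}
For every prime $d$, every even $m$, and all sufficiently large $n$, there is a diagonal state $\rho$ without memory such that $E_\rho(m,m/2)>0$ and
\begin{equation}
 \Gamma_\rho(O,m/2)\le(1-c/\sqrt m)\,E_\rho(m,m/2)\qquad\text{for all }O\in\OO_m .
\end{equation}
\end{proposition}

\begin{proof}
Put $r=m/2$ and $\rho=\frac12\proj0+\frac12I/D$. Revealing which inputs come from the second component costs entropy at most $m\log2$. If there are $J$ such inputs, the remaining entropy of the kept outputs is at most $\min\{J,r\}\log D$. Since $J$ is binomial with parameters $m$ and $1/2$,
\[
 \Gamma_\rho(O,r)+rS(\rho)\le m\log2+(r-c\sqrt m)\log D .
\]
On the other hand, concavity of entropy and the inequality $a_L(\proj0)\ge0$ give
\[
 E_\rho(m,r)+rS(\rho)=\min_L\Big[mS(\TT_L\rho)+r\log\frac D{|L|}\Big]\ge r\log D .
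\]
For large $n$, the difference $E_\rho(m,r)-\Gamma_\rho(O,r)$ is thus at least $\frac c2\sqrt m\log D$. The choice $L=V$ gives $E_\rho(m,r)\le r\log D$, and the claim follows.
\end{proof}

\section{Conclusion}\label{conclusion}

Each subspace of phase space bounds the entropy produced by convolving copies of a state. We have shown that, when a fixed proportion of the outputs is kept, a random convolution attains the best of these bounds up to relative error $O(\sqrt{(\log m)/m})$. The estimate is uniform in the number of qudits, their prime dimension, and the memory. Apart from the qualitative Lemma~\ref{rigidity}, the argument for sources uses only the elementary inequalities for conditional entropy. Submodularity, which gives the direct inequalities of \cite{Goodarzi}, therefore also supplies the quantitative part of the inverse theory.

Several questions remain. We do not know whether the factor $\sqrt{\log m}$, which comes from the polarization depth in Proposition~\ref{variational}, can be removed. Our constants are too large to give useful lower bounds for small $m$. The relative error estimate also says nothing when fewer than about $\sqrt{m\log m}$ outputs are kept. Finally, the proof averages over $\GL_N(\F)$, so a bosonic version would need another source of symmetric pairs.

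\end{document}
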